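\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem statement}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\tilde{\eta}}
\newcommand{\RR}{\mathbb{R}}

\title{A Direct Proof of Finite-Time Trajectory Tracking\\
for a Four Wheeled Mecanum Robot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anil B, Pandey and Gajbhiye proposed a backstepping law that brings a Four
Wheeled Mecanum Robot (FWMR) onto a reference trajectory in finite time. This
note proves their theorem, with their settling time, from one estimate: the
length of the full error vector, raised to the power $1-\alpha$, falls at least
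at a constant rate. The proof needs no finite-time Lyapunov theorem, concavity
lemma or subsystem analysis. It covers the undisturbed model with any
$\mathcal C^2$ reference, any positive definite gains and any exponent
$0<\alpha<1$. As in the original argument, the rotation in the coupling term of
the printed torque must be transposed. A point stabilization example shows that
the statement is false without this correction.
\end{abstract}

\noindent\textit{Keywords:} Finite-time stability; Backstepping; Mobile robots

\section{Introduction}

A Four Wheeled Mecanum Robot (FWMR) can translate and turn independently, which
suits it to warehouses and other narrow spaces. In such settings one would like
the tracking error to vanish by a known time. Continuous systems with this
behaviour were studied by \citet{haimo} and \citet{bb98,bb00}. The usual test is
an inequality $\dot V\le -cV^\beta$ with $0<\beta<1$, and a time-varying theory
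is given in \citep{haddad}. The surveys \citep{ren,bingol} describe the role of
this test in controller design. In \citep[Theorem~7]{garg}, it is combined with
a comparison of $\ell^p$ norms to analyse fractional-power virtual controls for
linear systems, with gains chosen according to the initial state. In
\citep{ouzahra}, an inequality for the squared norm is integrated directly for a
dissipative linear system with fractional damping.

For the FWMR, \citet[Theorem~5]{apg} state that a backstepping law with exponent
$\frac12<\alpha<1$ gives global finite-time stability, and they compute a
settling time. Their argument treats the pose and velocity errors separately,
merges the two estimates by a lemma on concave functions, and invokes the test
above. It is the closest earlier work and the only proof of this theorem known
to us. All references to it are to the arXiv text. The contributions of this
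note are the following.
\begin{enumerate}
\item The theorem and its settling time are proved by differentiating one
function and integrating a constant. The only result quoted in the proof is the
classical existence theorem for differential equations.
\item The same proof covers all $0<\alpha<1$, and it needs neither uniqueness of
solutions nor bounds on the derivatives of the reference.
\item Two transposes in the printed equations are corrected
(Remark~\ref{rem:transpose}). The results concern the corrected equations, and an
example shows that the printed torque can leave the robot at rest away from its
target.
\end{enumerate}

The ingredients are classical. Cancellation of the coupling terms is the basic
device of backstepping \citep{kkk}. The power $1-\alpha$ is the substitution
that solves $\dot s=-ks^\alpha$, the equation underlying \citep{haimo,bb00}.
Bounding each component of a vector by its whole length is the standard way to
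compare $\ell^p$ norms \citep[Theorem~19]{hlp}. What is offered here is the short
argument obtained by applying them directly to the closed loop.

Sections~\ref{sec:prelim} and~\ref{sec:model} fix the definitions and the model.
Section~\ref{sec:theory} contains the proof. Section~\ref{sec:case} gives the
example and compares the two arguments, and Section~\ref{sec:concl} concludes.

\section{Mathematical preliminaries}\label{sec:prelim}

\textit{Notations:} The Euclidean norm is written $\|\cdot\|$. A matrix $K$ is
positive definite if $v^TKv>0$ for $v\ne0$. If $K$ is symmetric, $\lambda_m(K)$
is its least eigenvalue. For a fixed $\alpha\in(0,1)$, put
\[
\sigma(v)=\frac{v}{\|v\|^{1-\alpha}}\quad(v\neq0),\qquad \sigma(0)=0 .
\]
This map is continuous, since $\|\sigma(v)\|=\|v\|^\alpha$.

Consider $\dot\xi=f(t,\xi)$, where $f:[0,\infty)\times\RR^n\to\RR^n$ is
continuous and $f(t,0)=0$. By Peano's theorem and continuation
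\citep[Chapter~II, Theorems~2.1 and~3.1]{hartman}, each initial condition
$\xi(t_0)=\xi_0$ admits a $\mathcal C^1$ solution, and each solution extends
forward to one that is either defined on $[t_0,\infty)$ or unbounded.

The origin is \emph{globally finite-time stable} if it is Lyapunov stable and
every maximal solution, from every initial condition, is defined on
$[t_0,\infty)$ and vanishes identically after a finite time. The time
$\mathcal T$ taken to reach the origin is the \emph{settling time}.

\section{Mathematical model of FWMR}\label{sec:model}

Let $\eta=(x,y,\theta)\in\RR^3$ be the pose, with the heading $\theta$ taken as a
real variable, and let $\nu\in\RR^3$ be the velocity in the body frame. The
undisturbed model of \citep[Eq.~(9)]{apg} is
\begin{equation}\label{eq:model}
\dot\eta=\bar Q\nu,\qquad \dot\nu=F(\eta)\nu+\bar\tau,\qquad
\bar Q=Q^T=\begin{bmatrix}\cos\theta&-\sin\theta&0\\
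\sin\theta&\cos\theta&0\\0&0&1\end{bmatrix}.
\end{equation}
Here $\bar\tau\in\RR^3$ is the input produced by the four wheels. The continuous
matrix $F(\eta)$ accounts for viscous friction. The controller cancels it, so its
entries play no role.

\begin{assumption}\label{ass}
The reference $\eta_d:[0,\infty)\to\RR^3$ is of class $\mathcal C^2$.
\end{assumption}

The desired body velocity is $\nu_d=\bar Q(\theta_d)^T\dot\eta_d$, where
$\theta_d$ is the desired heading.

\begin{problem}
Under Assumption~\ref{ass}, show that the feedback of Section~\ref{sec:theory}
makes $(\eta,\nu)$ equal to $(\eta_d,\nu_d)$ after an explicit finite time, from
any initial state.
\end{problem}

\section{Theoretical developments}\label{sec:theory}

Let $K_\eta,K_z\in\RR^{3\times3}$ be positive definite, and let $k>0$ be the
largest number such that
\begin{equation}\label{eq:k}
v^TK_\eta v\ge k\|v\|^2\quad\text{and}\quad v^TK_zv\ge k\|v\|^2
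\qquad\text{for all }v\in\RR^3 .
\end{equation}
Following \citep{apg}, define the pose error, virtual control and velocity error
by
\[
\e=\eta-\eta_d,\qquad
\Psi=\bar Q^T\bigl(\dot\eta_d-K_\eta\sigma(\e)\bigr),\qquad
z_2=\nu-\Psi .
\]
In these coordinates \eqref{eq:model} reads
\begin{equation}\label{eq:transformed}
\dot{\e}=\bar Q(z_2+\Psi)-\dot\eta_d,\qquad
\dot z_2=F(\eta)(z_2+\Psi)-\dot\Psi+\bar\tau .
\end{equation}
The feedback torque is
\begin{equation}\label{eq:torque}
\bar\tau=-\bar Q^T\e-F(\eta)(z_2+\Psi)+\dot\Psi-K_z\sigma(z_2).
\end{equation}
On substitution the terms in $F$ and $\dot\Psi$ cancel. Since
$\bar Q\bar Q^T=I$, the closed loop is
\begin{equation}\label{eq:closed}
\dot{\e}=\bar Qz_2-K_\eta\sigma(\e),\qquad
\dot z_2=-\bar Q^T\e-K_z\sigma(z_2),
\end{equation}
where $\bar Q$ is evaluated at $\theta=\e_3+\theta_d(t)$. The right-hand side is
continuous on $[0,\infty)\times\RR^6$.

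\begin{remark}\label{rem:transpose}
Equation~(12) of \citep{apg} has $Q$ where \eqref{eq:transformed} has $\bar Q$.
The latter follows from the model, and it is also the matrix used there to
compute $\dot V$. Equation~(15) of \citep{apg} has $-\bar Q\e$ where
\eqref{eq:torque} has $-\bar Q^T\e$. The original proof discards the coupling
terms, and they cancel only with this transpose. Section~\ref{sec:example} shows
that the theorem fails without it.
\end{remark}

\subsection{Stability Analysis}

The gain $\|v\|^{\alpha-1}$ in $\sigma(v)$ decreases as $\|v\|$ grows. Each of
the two errors therefore has at least the gain that the full error vector would
have. This common lower bound lets us treat them together.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, let $0<\alpha<1$, and let $K_\eta,K_z$ be positive
definite. Then the origin of the closed loop \eqref{eq:closed} is globally
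finite-time stable. Along every solution, $R=(\|\e\|^2+\|z_2\|^2)^{1/2}$
satisfies
\begin{equation}\label{eq:decay}
R(t)^{1-\alpha}\le
\max\bigl\{0,\;R(t_0)^{1-\alpha}-k(1-\alpha)(t-t_0)\bigr\},\qquad t\ge t_0 .
\end{equation}
Consequently $(\eta,\nu)=(\eta_d,\nu_d)$ for all $t\ge t_0+\mathcal T$, where
\begin{equation}\label{eq:time}
\mathcal T\le\frac{R(t_0)^{1-\alpha}}{k(1-\alpha)} .
\end{equation}
\end{theorem}

\begin{proof}
Take any solution and any time at which $R>0$. The coupling terms cancel,
because $\e^T\bar Qz_2=z_2^T\bar Q^T\e$. Also $\|\e\|,\|z_2\|\le R$, so the
denominators in $\sigma(\e)$ and $\sigma(z_2)$ are at most $R^{1-\alpha}$.
With \eqref{eq:k}, this gives
\begin{equation}\label{eq:key}
R\dot R=-\e^TK_\eta\sigma(\e)-z_2^TK_z\sigma(z_2)
\le-k\,\frac{\|\e\|^2+\|z_2\|^2}{R^{1-\alpha}}=-kR^{1+\alpha},
\end{equation}
where a vanishing error contributes zero to both sides. Equivalently,
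\[
\frac{d}{dt}R^{1-\alpha}\le-k(1-\alpha).
\]
Since $R$ is continuous and decreases wherever it is positive, it cannot leave
zero. So if $R(t)>0$, then $R>0$ on $[t_0,t]$, and integration gives
\eqref{eq:decay}. If $R(t)=0$, then \eqref{eq:decay} is trivial.

By \eqref{eq:decay}, $R(t)\le R(t_0)$. Hence the origin is Lyapunov stable, and
maximal solutions are bounded and exist for all $t\ge t_0$. The same inequality
gives \eqref{eq:time}. Once $R=0$, we have $\eta=\eta_d$ and
$\nu=\Psi=\bar Q(\theta_d)^T\dot\eta_d=\nu_d$.
\end{proof}

\begin{remark}
The bound \eqref{eq:time} is exactly that of \citep[Eq.~(19)]{apg}. For
symmetric gains, $k=\min\{\lambda_m(K_\eta),\lambda_m(K_z)\}$. The constants used
there are $V_0=\frac12R(t_0)^2$, $\beta=\frac{1+\alpha}2$ and $c=2^\beta k$, so
\[
\frac{V_0^{1-\beta}}{c(1-\beta)}
=\frac{2^{\beta-1}R(t_0)^{1-\alpha}}{2^{\beta-1}k(1-\alpha)}
=\frac{R(t_0)^{1-\alpha}}{k(1-\alpha)} .
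\]
\end{remark}

The proof of the main theorem is now complete. It uses nothing from the rest of
the note.

\subsection{Well-posedness Analysis}

Two points are taken for granted in \citep{apg}: that solutions are unique, and
that $\dot\Psi$ may be cancelled although $\sigma$ is not differentiable at zero.
Both can be justified. For $\e\ne0$, the chain rule gives
\begin{equation}\label{eq:psidot}
\dot\Psi=\dot{\bar Q}^T\bigl(\dot\eta_d-K_\eta\sigma(\e)\bigr)
+\bar Q^T\bigl(\ddot\eta_d-K_\eta\sigma'(\e)\dot{\e}\bigr),
\end{equation}
where $\sigma'$ is the Jacobian of $\sigma$, and $\dot{\bar Q}$ and $\dot{\e}$ are
computed from $\dot\eta=\bar Q\nu$. At $\e=z_2=0$ we read $\sigma'(\e)\dot{\e}$ as
zero, so that $\bar\tau$ is the feedforward torque. The torque is then undefined
only where $\e=0$ and $z_2\ne0$. Call a continuous curve $(\eta,\nu)$ a
\emph{motion} of the robot if, at all but countably many times, the torque
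\eqref{eq:torque} is defined and \eqref{eq:model} holds.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm}:
\begin{enumerate}
\item[a)] The motions of the robot, written in error coordinates, are exactly
the solutions of \eqref{eq:closed}.
\item[b)] If $K_\eta$ and $K_z$ are symmetric, solutions of \eqref{eq:closed} are
unique in forward time.
\end{enumerate}
\end{proposition}

\begin{proof}
a) Take a solution of \eqref{eq:closed}. Before it settles, $\e=0$ implies
$\dot{\e}=\bar Qz_2\ne0$, so these zeros of $\e$ are isolated and thus countable.
After it settles, $\e$ vanishes identically. Hence \eqref{eq:psidot} is the true
derivative of $\Psi$ outside a countable set, and $(\eta_d+\e,\,z_2+\Psi)$ is a
motion.

For the converse, recall that a continuous function on an interval is constant
if its derivative vanishes outside a countable set
\citep[Section~8.5]{dieudonne}. A continuous curve satisfying \eqref{eq:closed}
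outside a countable set therefore satisfies its integral form, and is a
solution. By the chain rule, this applies to a motion on each interval where
$R>0$. So $R$ decreases on such intervals and cannot leave zero. The motion thus
satisfies \eqref{eq:closed} outside a countable subset of its whole domain.

b) Write \eqref{eq:closed} as $\dot\xi=G(t,\xi)-K\nabla\Phi(\xi)$, where
$\xi=(\e,z_2)$, $K=\operatorname{diag}(K_\eta,K_z)$, the coupling term $G$ is
$\mathcal C^1$, and $\Phi=(\|\e\|^{1+\alpha}+\|z_2\|^{1+\alpha})/(1+\alpha)$ is
convex. Let $\delta=\xi-\hat\xi$ be the difference of two solutions. Convexity
gives $\delta^T(\nabla\Phi(\xi)-\nabla\Phi(\hat\xi))\ge0$. On a compact time
interval there is therefore a constant $L$ with
\[
\tfrac12\tfrac{d}{dt}\bigl(\delta^TK^{-1}\delta\bigr)
\le\delta^TK^{-1}\bigl(G(t,\xi)-G(t,\hat\xi)\bigr)\le L\,\delta^TK^{-1}\delta .
\]
Thus $e^{-2Lt}\delta^TK^{-1}\delta$ is nonincreasing, and $\delta(t_0)=0$ forces
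$\delta=0$ afterwards.
\end{proof}

\begin{remark}
Theorem~\ref{thm} makes no claim that the torque is bounded. The matrix
$\sigma'(v)$ is symmetric with least eigenvalue $\alpha\|v\|^{\alpha-1}$. Hence,
for every $\alpha\in(0,1)$, \eqref{eq:psidot} is unbounded as $\e\to0$ with
$z_2\neq0$ fixed. The separate assertions of boundedness and continuity in
\citep[Lemma~4 and Corollary~1]{apg} fail near such states. Stability does not
depend on them.
\end{remark}

\subsection{Robustness Analysis}

The estimate \eqref{eq:key} also handles a disturbance. The following statement
uses a ball and its own threshold, and so differs from
\citep[Corollary~2]{apg}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm}, add a continuous disturbance
$\bar\tau_d(t)$ to the second equation of \eqref{eq:closed}. Suppose that
$\|\bar\tau_d\|\le\Upsilon<k\Delta^\alpha$ for some $\Delta>0$. Then every maximal
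solution enters the ball $R\le\Delta$ within time
$R(t_0)^{1-\alpha}/[(1-\alpha)(k-\Upsilon\Delta^{-\alpha})]$ and remains there.
\end{corollary}

\begin{proof}
The disturbance adds at most $\Upsilon R$ to the right side of \eqref{eq:key}.
Whenever $R\ge\Delta$, it follows that
$\frac{d}{dt}R^{1-\alpha}\le-(1-\alpha)(k-\Upsilon\Delta^{-\alpha})<0$. So
solutions are bounded and cannot leave the ball, and integration gives the
entry time.
\end{proof}

\section{Case study and Discussions}\label{sec:case}

\subsection{Point stabilization with the printed torque}\label{sec:example}

Take $K_\eta=K_z=I$, any $\alpha\in(0,1)$, and the constant reference
$\eta_d=(0,0,\pi/2)$. Place the robot at $\eta=(1,0,\pi/2)$ with $\nu=0$. Then
\[
\e=(1,0,0),\qquad \bar Q\e=\Psi=(0,1,0),\qquad z_2=(0,-1,0),\qquad\dot\Psi=0 .
\]
With the printed coupling term $-\bar Q\e$, the torque is
$-\bar Q\e-\sigma(z_2)=0$. The robot stays at rest forever, at unit distance
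from its target. Since $z_2+\Psi=0$, this is so whether $Q$ or $\bar Q$ is written
in \eqref{eq:transformed}. The global statement is therefore false as printed,
and Theorem~\ref{thm} is the statement that the original argument addresses.

\subsection{Comparison with the earlier proof}

Table~\ref{tab} sets the two arguments side by side. Both rest on the same
cancellation and reach the same bound. In \citep{apg}, the dissipation of each
subsystem is first converted into a fractional power of its own Lyapunov
function. These powers must then be recombined and passed to a general theorem.
In \eqref{eq:key}, the denominators are made equal first, so the numerators
remain squares and simply add up to $R^2$. Because the estimate is made along a
trajectory, the time dependence of \eqref{eq:closed} needs no attention, whereas
the criterion quoted in \citep{apg} is stated for autonomous systems.

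\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Step & \citet{apg} & This note\\
\hline
Functions estimated & $V_1$, $V_2$ and $V_1+V_2$ & $R^{1-\alpha}$\\
Combining the errors & Concavity and subadditivity (Lemma~3) & $\|\e\|,\|z_2\|\le R$\\
Finite settling time & Finite-time Lyapunov theorem (Lemma~1) & Integrating a constant\\
Range of $\alpha$ & $(\frac12,1)$, by a limit argument (Lemma~4) & $(0,1)$, no extra step\\
Uniqueness & Assumed & Not needed\\
\hline
\end{tabular}
\caption{Steps in the two proofs of the main theorem.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:concl}

With the coupling term correctly transposed, global finite-time tracking of the
undisturbed FWMR follows from the inequality
$\frac{d}{dt}R^{1-\alpha}\le-k(1-\alpha)$. It gives stability, existence for all
future times and the known settling time together, for every $0<\alpha<1$. The
feedback is singular where the pose error vanishes and the velocity error does
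not. Its behaviour under actuator limits is a separate question that is not
treated here.

\end{document}
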